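# Online Nonsubmodular Optimization with Delayed Bandit Feedback: Optimal Approximation Factors and Square-Root Regret in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online minimization of the difference between an $\alpha$-weakly DR-submodular cost and a $\beta$-weakly DR-supermodular reward under delayed bandit feedback. Yang, Wan and Zhang (2025) proved $(\alpha,\beta)$-regret bounds of $O(n\bar d^{1/3}T^{2/3})$ and $O(n(T^{2/3}+\sqrt{dT}))$, where $n$ is the dimension and $\bar d,d$ are the average and maximum delays. We improve both the rate and the benchmark. First, under the same assumptions and feedback, we give a polynomial-time algorithm with regret $\widetilde O(n^{5/4}\sqrt T+\sqrt{n\bar dT})$, uniformly in $\alpha$ and $\beta$. Second, when the cost of the played set is also observed, as it is for a known regularizer, we obtain the same rate in $n,\bar d,T$ for the $(\alpha\beta,1)$-regret. This multiplies the guaranteed net gain by $1/\beta$ and goes beyond the offline guarantee of El Halabi and Jegelka (2020). Finally, we prove that each benchmark is optimal for its feedback model.

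## 1 Introduction

Online learning models problems in which decisions must be made before their losses are known. In online nonsubmodular optimization (Lin et al. 2022), a player selects a set $S_t\subseteq[n]$ in each round $t\in[T]$ and pays $f_t(S_t)=\bar f_t(S_t)-\underline f_t(S_t)$. The cost $\bar f_t$ is $\alpha$-weakly DR-submodular and the reward $\underline f_t$ is $\beta$-weakly DR-supermodular. Exact minimization is intractable, so performance is measured by the approximate regret

$$
\mathrm{Reg}_{\alpha',\beta'}(T)=\sum_{t=1}^T f_t(S_t)-\min_{S\subseteq[n]}\sum_{t=1}^T\Big(\frac1{\alpha'}\bar f_t(S)-\beta'\underline f_t(S)\Big).
$$

Earlier work takes $(\alpha',\beta')=(\alpha,\beta)$ and evaluates the second sum at a minimizer of $\sum_t f_t$. Our upper bounds therefore also hold under that definition.

Suppose that only $f_t(S_t)$ is revealed, after a delay $d_t$. Lin et al. (2022) and Yang, Wan and Zhang (2025) obtained the bounds in Table 1, which have two limitations.

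First, they grow as $T^{2/3}$ even without delay. The one bound that separates the delay from the bandit term uses the maximum delay, and Yang et al. ask whether the average delay can replace it. Second, the benchmark counts only a $\beta$ fraction of the comparator's reward.

| Feedback | Method | Factors | Regret bound |
|---|---|---|---|
| bandit | Lin et al. (2022) | $(\alpha,\beta)$ | $O(nd^{1/3}T^{2/3})$ |
| bandit | Yang et al. (2025) | $(\alpha,\beta)$ | $O(n\bar d^{1/3}T^{2/3})$ |
| bandit | Yang et al. (2025) | $(\alpha,\beta)$ | $O(nT^{2/3}+n\sqrt{dT})$ |
| bandit | **Theorem 1** | $(\alpha,\beta)$ | $\widetilde O(n^{5/4}\sqrt T+\sqrt{n\bar dT})$ |
| split bandit | **Theorem 2** | $(\alpha\beta,1)$ | $\widetilde O(\beta^{-3}(n^{5/4}\sqrt T+\sqrt{n\bar dT}))$ |

*Table 1: Results under delayed feedback. Split feedback reveals both $\bar f_t(S_t)$ and $\underline f_t(S_t)$.*

The obstacle to a $\sqrt T$ rate is that the Lovász extension of $f_t$ is not convex. We show that one loss value still suffices to estimate a *bilinear* lower bound on the benchmark. Maximizing over its first argument gives a convex certificate that covers all $2^n$ comparators. To reduce the variance, we use the fact that a threshold set depends only on the coordinates near the threshold. To strengthen the benchmark, we distort the Lovász extension of the reward so that its tangent planes dominate the full reward at every vertex.

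Our contributions are as follows.

- We give a polynomial-time algorithm with $(\alpha,\beta)$-regret $\widetilde O(n^{5/4}\sqrt T+\sqrt{n\bar dT})$. It needs neither $\alpha$ nor $\beta$.
- With split feedback, we improve the approximation factors to $(\alpha\beta,1)$.
- We determine all attainable pairs of factors in both models, and show that $\sqrt T$ is the optimal rate for the new benchmark, up to logarithms.

## 2 Related Work

### 2.1 Submodular Optimization

Hazan and Kale (2012) obtained $O(nT^{2/3})$ regret for bandit submodular minimization. In that case the Lovász extension is convex, so bandit convex optimization applies (Lattimore 2026). The algorithms of Bakhtiari et al. (2026) and He and Zhang (2026) then give $\widetilde O(n^{3/2}\sqrt T)$ regret without delays. Theorem 1 improves on this dimension dependence and does not need convexity.

We borrow several tools from the bandit literature. Focus regions and restarts after negative regret appear in Bubeck, Eldan and Lee (2021) and Fokkema et al. (2024). Bakhtiari et al. estimate the derivatives of a Gaussian smoothing. Their regret-switching lemma is the closest precursor of our Lemma 3, but their argument uses the positive semidefiniteness of the smoothed Hessian. Log-determinant regularization of a lifted moment matrix, with negative bonuses, comes from Zimmert and Lattimore (2022); see also Liu, Wei and Zimmert (2023).

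### 2.2 Nonsubmodular Optimization

El Halabi and Jegelka (2020) proved the offline guarantee $\bar f(S)/\alpha-\beta\underline f(S)$. They also showed that subexponentially many queries cannot always beat it by an additive constant. This leaves room for a multiplicative improvement, because the guarantee can be zero. Our distortion is in the spirit of the auxiliary objectives used for maximization by Filmus and Ward (2014) and Harshaw et al. (2019).

Lin et al. (2022) introduced the online problem. Yang et al. (2025) improved its delay dependence, partly through the blocking method of Wan et al. (2024). For convex losses, Ryabchenko, Attias and Roy (2026) separate a $\sqrt{\bar dT}$ term from a $T^{3/4}$ bandit term. Like them and Joulani, György and Szepesvári (2016), we process feedback in arrival order and bound the drift of the iterates. We skip very late feedback, following Thune, Cesa-Bianchi and Seldin (2019).

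## 3 Preliminary

### 3.1 Definitions and Assumptions

Write $f(i\mid A)=f(A\cup\{i\})-f(A)$, and let $\chi_S$ be the indicator vector of $S$. Throughout, $\alpha,\beta\in(0,1]$.

**Definition 1.** A set function $f$ is *$\alpha$-weakly DR-submodular* if $f(i\mid A)\ge\alpha f(i\mid A')$ whenever $A\subseteq A'$ and $i\notin A'$. It is *$\beta$-weakly DR-supermodular* if $f(i\mid A')\ge\beta f(i\mid A)$ for all such $A,A',i$.

We use the two assumptions of Yang et al. (2025).

**Assumption 1.** $\bar f_t(S)+\underline f_t(S)\le L$ for all $t$ and $S$.

**Assumption 2.** The functions $\bar f_t,\underline f_t$ are nondecreasing and vanish on $\emptyset$. The first is $\alpha$-weakly DR-submodular and the second is $\beta$-weakly DR-supermodular.

### 3.2 Lovász Extension and Its Distortion

Sort the coordinates of $z\in\mathbb R^n$ in decreasing order, and let $A_i$ be the set of indices preceding $i$. The Lovász extension (Lovász 1983) is the continuous piecewise linear function $f_L(z)=\sum_i f(i\mid A_i)z_i$.

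For $\gamma\in\{1,\beta\}$, define

$$
\omega(\tau)=\min\{\tau/\gamma,\ 1-\gamma+\gamma\tau\},\qquad
\Phi(z)=\frac1\gamma\bar f_L(z)-\underline f_L(\omega(z)),\qquad
h(S)=\frac1\gamma\Big(\frac1\alpha\bar f(S)-\beta\underline f(S)\Big),
$$

where $\omega$ acts coordinatewise. For $\gamma=1$, we have $\Phi=f_L$ and $h$ is the $(\alpha,\beta)$ benchmark. For $\gamma=\beta$, $h$ is the $(\alpha\beta,1)$ benchmark.

**Lemma 1.** *The function $\Phi$ is $(L/\gamma)$-Lipschitz in $\ell_\infty$. For almost every $z$ and every $S$, the quantity $\Phi(z)+\langle\nabla\Phi(z),\chi_S-z\rangle$ is at most $h(S)$ and has absolute value at most $L/\gamma$.*

The case $\gamma=1$ is due to El Halabi and Jegelka (2020). The case $\gamma=\beta$ gives our stronger benchmark. All proofs are in the appendix.

### 3.3 Problem Setup

Losses and integer delays $d_t\ge1$ are fixed before the game. At the end of round $t$, the player receives time-stamped feedback for the rounds in $\mathcal F_t=\{k:k+d_k-1=t\}$. Put $D=\sum_t d_t=\bar dT$.

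*Bandit feedback* for round $k$ is $f_k(S_k)$. *Split bandit feedback* also includes $\bar f_k(S_k)$. The two coincide when the cost is known. This holds in structured sparse learning, the application of Yang et al., where the cost is a regularizer chosen by the user.

## 4 Main Results

We present one algorithm with parameter $\gamma$, state its guarantees for $\gamma=1$ and $\gamma=\beta$, and then give lower bounds.

### 4.1 Decoupled Square-Root Result

The algorithm rescales the losses so that $L=\gamma^3/7$. For a sufficiently small absolute constant $\kappa>0$, set

$$
\ell=10\ln(2nT),\quad \sigma=\frac1{15\sqrt n\,\ell},\quad \theta=\sigma\sqrt\ell,\quad \nu=\sqrt n\,\ell^{3/2},\quad \Delta=\sqrt{D/n+T\nu\ell},\quad \eta=\frac\kappa\Delta .
$$

**State.** Lift $s\in\mathbb R^n$ to $\tilde s=(1,2s-\mathbf 1)$, with coordinates indexed by $0,\dots,n$. The algorithm maintains a symmetric matrix in

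$$
\mathcal M=\{M:\ M_{00}=1,\ M_{ii}\le1\text{ for all }i,\ M\succeq e^{-\ell}I\}.
$$

Each $M\in\mathcal M$ factors as

$$
M=RR^\top,\qquad R=\begin{pmatrix}1&0\\ \mu&C^{1/2}\end{pmatrix},
$$

with $C\succ0$, $C_{ii}\le1$ and $x:=(\mathbf 1+\mu)/2\in[0,1]^n$.

**Sampling.** Draw $\xi\sim N(0,I_n)$ and put $Z=x+\frac\sigma2C^{1/2}\xi$. Let $r=r(Z)$ be the $\ell_\infty$ distance from $Z$ to $[0,1]^n$, and let $m=1+(2/\gamma+\gamma)r$. Draw $\tau$ with density $\omega'(\tau)/m$ on $[-2r,1+r]$, and play

$$X_\tau=\{i:Z_i>\tau\}.$$

**Estimation.** When the feedback arrives, compute

$$
\phi(\tau,X_\tau)=\frac{\bar f(X_\tau)}{\gamma\,\omega'(\tau)}-\underline f(X_\tau),\qquad Y=\pm m\,\phi(\tau,X_\tau),
$$

with the minus sign exactly when $\tau<-r$. For $\gamma=1$ we have $\phi=f$, so bandit feedback suffices.

For $\tau\in[0,1]$, let $\Pi_\tau$ be the orthogonal projection onto $\operatorname{span}\{C^{1/2}e_i:|x_i-\tau|\le\theta\}$. For other $\tau$, let $\Pi_\tau=I$. For a projection $\Pi$ of rank $k$, put $\zeta=\Pi\xi$ and

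$$
H_\Pi=\begin{pmatrix}k-\|\zeta\|^2&\zeta^\top/\sigma\\ \sigma(k+2-\|\zeta\|^2)\zeta&\zeta\zeta^\top-\Pi\end{pmatrix}.
$$

With $\mathcal G=\{\|Z-x\|_\infty\le\theta,\ \|\xi\|^2\le4n\ell\}$, the estimates are

$$
\hat W=\mathbf 1_{\mathcal G}\big(YH_{\Pi_\tau}+\tfrac67 rH_I\big),\qquad \hat Q=R^{-\top}\hat WR^{-1}.\tag{1}
$$

**Update.** The algorithm stores a sum of estimates $\Theta$ and a bonus matrix $B\succ0$. Writing $\langle A,M\rangle=\operatorname{tr}(A^\top M)$, it sets

$$
M=\operatorname*{arg\,min}_{U\in\mathcal M}\ \langle\Theta-B/4,U\rangle-\ln\det U.\tag{2}
$$

Its restart test uses

$$
\mathcal K=\{s\in[0,1]^n:\tilde s^\top B\tilde s\le100n\ell\},\qquad V=\min_{s\in\mathcal K}\max_{y\in\mathcal K}\tilde y^\top\Theta\tilde s .
$$

> **Algorithm 1**
>
> Start an *epoch*: set $\Theta=0$, $B=I+ne_0e_0^\top$, $M=I$, and let the pool be empty.
>
> For $t=1,\dots,T$:
>
> 1. Add $t$ to the pool, and remove every $k$ with $t-k+1>\Delta$.
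> 2. Set $M_t=M$. Sample $S_t$ from $M_t$ as above and play it.
> 3. Handle each $k\in\mathcal F_t$ in increasing order. If $k$ is still in the pool:
>    - *Accept* it. Remove it from the pool, form $\hat Q_k$ by (1) from the data of round $k$, add $\eta\hat Q_k$ to $\Theta$, and recompute $M$ by (2).
>    - If $V\ge3n\ell$, *restart* by starting a new epoch.
>    - Otherwise, while $M^{1/2}BM^{1/2}$ has a unit eigenvector $a$ with eigenvalue below $1$, take a *bonus step*: add $M^{-1/2}aa^\top M^{-1/2}$ to $B$, recompute $M$, and empty the pool.

There are at most $T(1+6n\ell)$ updates (Lemma 8). Each needs only linear algebra, the convex program (2), and a bilinear saddle-point problem over a convex set. The algorithm thus runs in polynomial time, under the usual convention that these convex programs are solved exactly.

**Theorem 1.** *Under Assumptions 1 and 2 and bandit feedback, Algorithm 1 with $\gamma=1$ satisfies*

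$$
\mathbb E[\mathrm{Reg}_{\alpha,\beta}(T)]\le O\Big(L\big(n^{5/4}\ell^{9/4}\sqrt T+\ell\sqrt{n\bar dT}\big)\Big),
$$

*where $\ell=10\ln(2nT)$ and the hidden constant is absolute.*

**Remark 1.** Both bounds of Yang et al. are nontrivial only when $T\ge n^3$ and $\bar d\le T$. In that range, $n^{5/4}\sqrt T\le nT^{7/12}$, and $\sqrt{n\bar dT}$ is at most $n^{-1/2}$ times either of their bounds. Up to logarithms, Theorem 1 therefore improves both bounds and answers their question about the average delay.

**Remark 2.** Any upper bound on $\sum_t d_t$ can serve as $D$, and doubling removes the need to know one. The deterministic quantity $D_t=\sum_{k\le t}\min\{d_k,t-k+1\}$ is known at the start of round $t$. Run a fresh copy with $D=2^{j+1}T$ while $j$ is the least nonnegative integer with $D_t\le2^jT$. Truncating delays just past the end of this stage leaves the copy unchanged and makes its value of $D$ valid. Summing over stages costs a factor $O(\log T)$ in the first term only.

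### 4.2 Result with a Stronger Benchmark

With split feedback and known $\beta$, the player can evaluate $\phi$ for $\gamma=\beta$.

**Theorem 2.** *Under Assumptions 1 and 2 and split bandit feedback, Algorithm 1 with $\gamma=\beta$ satisfies*

$$
\mathbb E[\mathrm{Reg}_{\alpha\beta,1}(T)]\le O\Big(L\beta^{-3}\big(n^{5/4}\ell^{9/4}\sqrt T+\ell\sqrt{n\bar dT}\big)\Big).
$$

**Remark 3.** Let $\Gamma=\max_S\sum_t(\beta\underline f_t(S)-\bar f_t(S)/\alpha)\ge0$ be the net gain promised by the earlier benchmark. Then

$$\mathrm{Reg}_{\alpha,\beta}(T)=\mathrm{Reg}_{\alpha\beta,1}(T)-(1/\beta-1)\Gamma.$$

So the $(\alpha,\beta)$-regret is negative and linear in $T$ whenever $\beta<1$, $\Gamma=\Omega(T)$ and $\bar d=o(T)$.

Running the algorithm on a fixed function and returning its best set also gives an offline algorithm. Its expected value is at most $\min_S\{\bar f(S)/(\alpha\beta)-\underline f(S)\}+\varepsilon$, in time polynomial in $n$, $1/\beta$ and $L/\varepsilon$.

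**Example 1.** Let $\alpha=1$ and $\beta=1/4$, and suppose some set has average cost $1/8$ and average reward $1$. The earlier benchmark guarantees an asymptotic net gain of $1/8$ per round. Theorem 2 guarantees $1/2$.

### 4.3 Optimality Results

Neither benchmark can be improved, whatever the ratio of cost to reward.

**Theorem 3.** *Fix $\alpha\beta<1$, $a\in(0,\alpha\beta]$ and $\varepsilon>0$. Put $\gamma=1$ for bandit feedback and $\gamma=\beta$ for split feedback. There is $c>0$ such that the following holds for all large $n$, all $T\le e^{cn}$ and every algorithm, even with $d_t\equiv1$. Some fixed loss $f$ satisfies Assumptions 1 and 2 with $L=6$, its minimizers $S^*$ have $|\bar f(S^*)-a|\le\varepsilon$ and $|\underline f(S^*)-1|\le\varepsilon$, and*

$$
\frac1T\,\mathbb E\sum_{t=1}^Tf(S_t)\ge\frac1\gamma\Big(\frac a\alpha-\beta\Big)-\varepsilon .
$$

**Remark 4.** For $\alpha\beta<1$, it follows that $(\alpha',\beta')$-regret $\mathrm{poly}(n)\,T^{1-\Omega(1)}$ is attainable without delays if and only if

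$$\alpha'\beta'\le\alpha\beta\qquad\text{and}\qquad\beta'\le\beta/\gamma.$$

For necessity, take $a=\alpha\beta$ and then $a\to0$ in Theorem 3. Sufficiency follows from Theorems 1 and 2, because the minimum in the benchmark is nonpositive. In particular, split feedback is necessary for Theorem 2 when $\beta<1$.

**Theorem 4.** *For all $\alpha,\beta$ and every algorithm with split feedback, some instance with $n=2$, $L=2$ and $d_t\equiv1$ has $\mathbb E[\mathrm{Reg}_{\alpha\beta,1}(T)]\ge\alpha\beta\sqrt T/128$. For $\alpha=\beta=1$ and $d_t\equiv d\le T/n$, the worst-case regret is $\Omega(L\sqrt{ndT})$.*

## 5 Conclusion and Future Work

We obtained $\widetilde O(n^{5/4}\sqrt T+\sqrt{n\bar dT})$ regret in polynomial time against the best attainable benchmark in each of two feedback models. Up to logarithms, the exponent of $T$ and the delay term cannot be improved uniformly in $(\alpha,\beta)$. We do not claim that the exponent $5/4$ or the factor $\beta^{-3}$ is optimal. Cheaper updates and changing comparators are natural next steps.

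## Appendix

Below, $\lesssim$ hides absolute constants that do not depend on $\kappa$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

### A. Proof of Lemma 1

Put $\bar g_i=\bar f(i\mid A_i)$ and $\underline g_i=\underline f(i\mid A_i)$, and write $g(S)=\sum_{i\in S}g_i$. These numbers are nonnegative, and $\bar g([n])+\underline g([n])\le L$. Since $\omega$ is increasing,

$$\Phi(z)=\sum_i\big(\bar g_iz_i/\gamma-\underline g_i\,\omega(z_i)\big).$$

Hence $\|\nabla\Phi\|_1\le L/\gamma$ almost everywhere, which gives the Lipschitz bound.

Suppose the coordinates of $z$ are distinct and differ from the kink $\gamma/(1+\gamma)$ of $\omega$. The set $X=\{i:z_i>\gamma/(1+\gamma)\}$ is a prefix of the sorted order. The tangent plane at $z$ takes the value $\bar g(S)/\gamma-G$ at $\chi_S$, where

$$
G=\underline g(S\setminus X)/\gamma+\underline g(X)-\gamma\,\underline g(X\setminus S).
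$$

Each $\underline g_i$ has a coefficient in $[0,1/\gamma]$ in $G$, which proves the bound on the absolute value.

Sum the inequalities $\bar g_i\le\bar f(i\mid A_i\cap S)/\alpha$ and $\underline g_i\ge\beta\underline f(i\mid A_i\cap S)$ in sorted order. This gives

$$
\bar g(S)\le\bar f(S)/\alpha,\qquad \underline g(S)\ge\beta\underline f(S),\qquad \underline g(S\setminus X)\ge\beta\big(\underline f(S)-\underline f(S\cap X)\big).
$$

If $\gamma=1$, then $G=\underline g(S)$ and we are done.

If $\gamma=\beta$, also sum $\beta\underline g_i\le\underline f(i\mid A_i\cup(S\cap X))$ over $i\in X\setminus S$. This gives $\beta\underline g(X\setminus S)\le\underline f(X)-\underline f(S\cap X)$. Since $\underline g(X)=\underline f(X)$, we conclude that $G\ge\underline f(S)$. ∎

### B. Analysis of One Round

In Appendices B and C, $L=\gamma^3/7$. Fix a loss and a matrix $M\in\mathcal M$, and define

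$$
\Psi(z)=\Phi(z)+\tfrac67r(z),\qquad \mathcal T_z(s)=\Psi(z)+\langle\nabla\Psi(z),s-z\rangle .
$$

The affine pieces of $r$ are $0$, $-z_i$ and $z_i-1$. They take values in $[-1,0]$ on the cube. By Lemma 1, $\Psi$ is therefore $1$-Lipschitz in $\ell_\infty$, and for almost every $z$,

$$
-1\le\mathcal T_z(\chi_S)\le\min\{h(S),1\}.\tag{3}
$$

**Lemma 2.** *We have $\mathbb E[Y\mid Z]=\Phi(Z)$ and $\mathbb E[f(X_\tau)\mid Z]\le\Psi(Z)$.*

*Proof.* We have $\bar f(X_\tau)=\sum_i\bar g_i\mathbf 1[Z_i>\tau]$, and likewise for $\underline f$. Thus

$$\int_{-r}^{1+r}\phi(\tau,X_\tau)\,\omega'(\tau)\,d\tau=\Phi(Z)+rf([n])/\gamma.$$

The same integral over $[-2r,-r]$ equals $rf([n])/\gamma$. Subtracting proves the first claim.

Next, $f(X_\tau)\le\phi$ and $|\phi|\le L/\gamma^2$. The second claim follows from

$$
\mathbb E[\phi-Y\mid Z]\le\frac L{\gamma^2}\big(m-1+2\Pr(\tau<-r\mid Z)\big)\le\frac{5Lr}{\gamma^3}\le\frac67r.\qquad∎
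$$

Put $\psi(\xi)=\Psi(Z)$. Since $C_{ii}\le1$, we have $\|\nabla\psi\|\le\sigma/2$. Define

$$W=\mathbb E[\psi H_I],\qquad Q=R^{-\top}WR^{-1}.$$

**Lemma 3 (bilinear lower bound).** *If $\tilde y^\top M^{-1}\tilde y\le100n\ell$, then for every $S\subseteq[n]$,*

$$
\tilde y^\top Q\tilde\chi_S\le h(S)-\mathbb Ef(X_\tau)+2e^{-\ell}.
$$

*Moreover, $\operatorname{tr}Q\le3e^{\ell/2}$ and $\|W\|_F\le1$.*

*Proof.* For arbitrary $s,y$, write $R^{-1}\tilde s=(1,u)$ and $R^{-1}\tilde y=(1,v)$. Put $w=1+\sigma\langle\xi,v\rangle$. The chain rule gives $\mathcal T_Z(s)=\psi+\langle\nabla\psi,u/\sigma-\xi\rangle$.

Apply Gaussian integration by parts, $\mathbb E\langle\nabla\psi,F\rangle=\mathbb E[\psi(\langle\xi,F\rangle-\operatorname{div}F)]$, to the field $F=w(u/\sigma-\xi)$. This yields

$$
\begin{aligned}
\mathbb E[w\mathcal T_Z(s)]-\mathbb E\psi
&=\mathbb E\Big[\psi\Big(n-\|\xi\|^2+\frac{\langle\xi,u\rangle}\sigma+\sigma(n+2-\|\xi\|^2)\langle\xi,v\rangle+v^\top(\xi\xi^\top-I)u\Big)\Big]\\
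&=\tilde y^\top Q\tilde s .
\end{aligned}\tag{4}
$$

Under the hypothesis, $\varsigma:=\sigma\|v\|\le2/(3\sqrt\ell)$. The negative part of $w$ then satisfies $\mathbb Ew_-\le\varsigma e^{-1/(2\varsigma^2)}\le e^{-\ell}$. By (3), the gap $\min\{h(S),1\}-\mathcal T_Z(\chi_S)$ lies in $[0,2]$. Since $\mathbb Ew=1$, we get $\mathbb E[w\mathcal T_Z(\chi_S)]\le h(S)+2e^{-\ell}$. Lemma 2 gives the first claim.

For a vertex $s=y$, (3), (4) and $\mathbb E\psi\ge-1$ give

$$\tilde s^\top Q\tilde s\le\mathbb E|w|+1\le2+\sigma\sqrt{(n+1)e^\ell}\le3e^{\ell/2}.$$

The average of $\tilde s\tilde s^\top$ over all vertices is $I$, which proves the trace bound.

Finally, integration by parts gives

$$
W=\begin{pmatrix}-\mathbb E\langle\nabla\psi,\xi\rangle&\mathbb E\nabla\psi^\top/\sigma\\ \sigma\,\mathbb E[\nabla\psi-\xi\langle\nabla\psi,\xi\rangle]&\mathbb E[\xi\nabla\psi^\top]\end{pmatrix}.
$$

Bessel's inequality states that $\|\mathbb E[\xi g]\|^2\le\mathbb Eg^2$ for scalar $g$. The four blocks therefore have Frobenius norms at most $\sigma\sqrt n/2$, $1/2$, $\sigma^2\sqrt n$ and $\sigma/2$. ∎

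**Lemma 4 (estimator).** *Let $\Lambda=\operatorname{diag}((n+1)^{-1/2},1,\dots,1)$, and write $A^\flat=\Lambda A\Lambda$. Then $\operatorname{tr}\hat W=0$, and*

$$
\|\hat W\|_F\lesssim\sqrt n\,\nu,\qquad \mathbb E\|\hat W\|_F^2\lesssim n\nu,\qquad \|\mathbb E\hat W-W\|_F\lesssim1/T,
$$

$$
\|\mathbb E\hat W^\flat\hat W^{\flat\top}\|+\|\mathbb E\hat W^{\flat\top}\hat W^\flat\|\lesssim\nu .
$$

*Proof.* Each $H_\Pi$ has trace zero, and

$$
\|H_\Pi\|_F\lesssim\|\xi\|/\sigma+(1+\sigma\|\xi\|)(n+\|\xi\|^2).\tag{5}
$$

On $\mathcal G$ we have $r\le\theta\le1$, $m\le4/\gamma$ and $|Y|\le m\gamma/7\le1$. Together with (5), this gives the almost sure bound.

*Second moments.* For a fixed $\Pi$ of rank $k$, the upper-left, upper-right and lower-left blocks of $H_\Pi$ have expected squared norms $2k$, $k/\sigma^2$ and $2\sigma^2k(k+2)$. The remaining block satisfies $\mathbb E(\zeta\zeta^\top-\Pi)^2=(k+1)\Pi$. Since $n\sigma^2\le1$,

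$$
\mathbb E\|H_\Pi\|_F^2\lesssim\frac k{\sigma^2},\qquad \|\mathbb EH_\Pi^\flat H_\Pi^{\flat\top}\|+\|\mathbb EH_\Pi^{\flat\top}H_\Pi^\flat\|\lesssim\frac k{n\sigma^2}.
$$

On $\mathcal G$, the product of $Y^2$ and the conditional density of $\tau$ is at most $m\gamma/49\le1$. Let $F(A)$ be any of $\|A\|_F^2$, $A^\flat A^{\flat\top}$ and $A^{\flat\top}A^\flat$. Then

$$
\mathbb EF(\hat W)\preceq2\int_{-2\theta}^{1+\theta}\mathbb EF(H_{\Pi_\tau})\,d\tau+2\theta^2\,\mathbb EF(H_I).
$$

Each $x_i$ lies within $\theta$ of a set of thresholds of length $2\theta$. Hence

$$\int_{-2\theta}^{1+\theta}\operatorname{rank}\Pi_\tau\,d\tau\le5n\theta.$$

Both second-moment bounds follow, because $\theta/\sigma^2=15\nu$.

*Bias.* For fixed $\tau\in[0,1]$, let

$$X'_\tau=\{i:x_i>\tau+\theta\}\cup\{i:|x_i-\tau|\le\theta,\ Z_i>\tau\}.$$

This set is a function of $\Pi_\tau\xi$, and it equals $X_\tau$ on $\mathcal G$. By Lemma 2,

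$$
\mathbb E\hat W=\mathbb E[\mathbf 1_{\mathcal G}\psi H_I]+\int_0^1\mathbb E\big[\mathbf 1_{\mathcal G}\,\phi(\tau,X'_\tau)(H_{\Pi_\tau}-H_I)\big]\omega'(\tau)\,d\tau .
$$

Independence of $\Pi\xi$ and $(I-\Pi)\xi$ gives $\mathbb E[H_I\mid\Pi\xi]=H_\Pi$. Without the indicators, the two terms would therefore equal $W$ and $0$.

Gaussian tail bounds give $\Pr(\mathcal G^c)\le4ne^{-2\ell}$. Also $|\phi|\le1$ and $|\psi|\le1+\sigma\|\xi\|$. By (5) and Cauchy–Schwarz, removing the indicators changes the sum by $\lesssim(n/\sigma)e^{-\ell}\lesssim1/T$ in Frobenius norm. ∎

### C. Proofs of Theorems 1 and 2

#### C.1 Two standard tools

Define $\|A\|_M=\|M^{-1/2}AM^{-1/2}\|_F$, with dual norm $\|A\|_M^*=\|M^{1/2}AM^{1/2}\|_F$. In (1), $\|\hat Q\|_M^*=\|\hat W\|_F$ and $\langle\hat Q,M\rangle=\operatorname{tr}\hat W=0$. If $M\preceq cM'$, then $\|A\|_M^*\le c\|A\|_{M'}^*$.

**Lemma 5.** *Let $M$ minimize $\langle P,\cdot\rangle-\ln\det(\cdot)$ over $\mathcal M$, and let $M'$ be the minimizer when $P$ is replaced by $P+E$. If $\|E\|_M^*\le1/2$, then $\|M'-M\|_M\le2\|E\|_M^*$.*

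*Proof.* Let $\lambda_i$ be the eigenvalues of $M^{-1/2}(M'-M)M^{-1/2}$, and put $\rho=\|M'-M\|_M$. Adding the two first-order optimality conditions gives

$$
\rho\|E\|_M^*\ge\langle M^{-1}-M'^{-1},M'-M\rangle=\sum_i\frac{\lambda_i^2}{1+\lambda_i}\ge\frac{\rho^2}{1+\rho}.
$$

Rearranging proves the claim. ∎

The next lemma uses the method of Ahlswede and Winter (2002).

**Lemma 6.** *Let $X_j$ be $p\times q$ martingale differences with $\|X_j\|\le b$. Suppose the conditional expectations of $X_jX_j^\top$ and $X_j^\top X_j$ have norm at most $v$. Let $A_0=0$ and $A_j=P_jA_{j-1}P_j'+X_j$, where $P_j,P_j'$ are predictable and have norm at most $1$. For each $j$, with probability at least $1-(p+q)e^{-\ell}$,*

$$\|A_j\|\le2\sqrt{jv\ell}+b\ell.$$

*Proof.* Let $\mathcal D(A)=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}$ and $0<\lambda\le1/b$. The quantity $\operatorname{tr}e^{\lambda\mathcal D(A)}$ is at least $e^{\lambda\|A\|}$ and is increasing in each singular value of $A$. Multiplying $A$ by contractions therefore cannot increase it.

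The inequality $e^t\le1+t+t^2$ on $[-1,1]$ shows that the conditional expectation of $e^{\lambda\mathcal D(X_j)}$ is at most $e^{\lambda^2v}I$. The Golden–Thompson inequality states that $\operatorname{tr}e^{G+G'}\le\operatorname{tr}(e^Ge^{G'})$ for symmetric $G,G'$. By induction,

$$\mathbb E\operatorname{tr}e^{\lambda\mathcal D(A_j)}\le(p+q)e^{j\lambda^2v}.$$

Apply Markov's inequality with $\lambda=\min\{1/b,\sqrt{\ell/(jv)}\}$. ∎

#### C.2 Noise and delay

Each round contributes at most $2L\le1$ to the regret, so both theorems are trivial if $T<n^2\nu\ell$. Assume otherwise. Then

$$
n\nu\ell\le\Delta,\qquad T\nu\ell\le\Delta^2,\qquad D\le n\Delta^2,\qquad \eta\Delta=\kappa.\tag{6}
$$

Within an epoch $B$ only increases, and $M^{-1}\preceq B$ whenever a set is played. Hence $M_k^{-1}\preceq B$ for every round $k$ already played in the current epoch.

Call round $k$ *timely* if $d_k\le\Delta$ and its feedback arrives by round $T$. Only timely rounds can be accepted, and the order in which they are handled is deterministic.

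Give each round an independent random seed, and reveal the seeds of timely rounds in this order. The algorithm's state does not depend on a seed until that round is handled. So, just before $k$ is handled, the revealed seeds determine the state, the matrix $M_k$, and whether $k$ will be accepted. The seed of $k$ is independent of them. Write $\mathbb E_k$ for conditional expectation at this moment; Lemma 4 applies to $\mathbb E_k$.

Let $q_k$ count the timely rounds handled after the timely round $k$ is played and before $k$ is handled. Such rounds lie within $\Delta$ of $k$, so $q_k\le2\Delta$. Each unordered pair is counted at most once in $\sum_kq_k$, and only if the later round is played while the earlier one is outstanding. Therefore $\sum_kq_k\le D$.

Let $\mathcal A$ be the set of rounds accepted so far in the current epoch, and put $\bar\Theta=\eta\sum_{k\in\mathcal A}Q_k$. Let $M_k^-$ and $M_k^+$ be the solutions of (2) just before and just after $\eta\hat Q_k$ is added.

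**Lemma 7.** *If $\kappa$ is small enough, then with probability $1-O(1/T)$, throughout the run,*

$$
\|B^{-1/2}(\Theta-\bar\Theta)B^{-1/2}\|\le1/100,\tag{7}
$$

$$
\eta\sum_{k\in\mathcal A}\langle\hat Q_k,M_k^+\rangle\ge-n.\tag{8}
$$

*Proof.* We apply Lemma 6 at $O(T^2)$ deterministic indices, in dimension $O(n^2)$. A union bound then gives the stated probability. Rounds that are not accepted contribute zero increments.

*Step 1: noise.* Consider

$$B^{-1/2}\sum_{k\in\mathcal A}(\hat Q_k-\mathbb E_k\hat Q_k)\,B^{-1/2}.$$

Between increments, it is multiplied on both sides by contractions when $B$ grows, and by zero at a restart. Its increments are $P^\top(\hat W_k-\mathbb E_k\hat W_k)^\flat P$, where $P=\Lambda^{-1}R_k^{-1}B^{-1/2}$. Since $e_0^\top R_k^{-1}=e_0^\top$,

$$
P^\top P=B^{-1/2}(M_k^{-1}+ne_0e_0^\top)B^{-1/2}\preceq2I .
$$

Lemmas 4 and 6 bound the norm of the process by $\lesssim\sqrt{T\nu\ell}+\sqrt n\,\nu\ell\lesssim\Delta$. The biases $\mathbb E_k\hat Q_k-Q_k$ add $\lesssim1$ in total. Multiplying by $\eta$ proves (7).

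*Step 2: drift.* Fix a timely round $k$. Over the $q_k$ rounds $i$ counted above, form the partial sums of

$$\mathbf 1[i\text{ is accepted and }M_k\preceq3M_i]\,\hat Q_i.$$

The indicator is predictable. In the Euclidean norm $\|\cdot\|_{M_k}^*$, Lemmas 3 and 4 show that each term has conditional mean $\lesssim1$, size $\lesssim\sqrt n\,\nu$ and second moment $\lesssim n\nu$. Lemma 6, applied to column vectors, bounds every partial sum by

$$
\lesssim q_k+\sqrt{q_kn\nu\ell}+\sqrt n\,\nu\ell\lesssim q_k+n\nu\ell\le3\Delta .
$$

We claim that, for an absolute constant $c_1$, every timely $k$ in the pool satisfies

$$
\|M-M_k\|_{M_k}\le c_1\eta(q_k+n\nu\ell)\le1/2.\tag{9}
$$

This holds when $k$ enters the pool. Suppose it has held for all timely rounds in the pool until $i$ is accepted. Just before that update, $M_k/2\preceq M\preceq3M_i/2$, so the indicator equals one.

The matrix $B$ is constant while $k$ is in the pool. The total change of the linear term in (2) since $k$ was played is therefore $\eta$ times one of the partial sums. Lemma 5, applied at $M_k$, gives (9) after the update.

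*Step 3: summation.* Since $\langle\hat Q_k,M_k\rangle=0$,

$$
\langle\hat Q_k,M_k^+\rangle=\langle\hat Q_k,M_k^+-M_k^-\rangle+\langle\mathbb E_k\hat Q_k,M_k^--M_k\rangle+\langle\hat Q_k-\mathbb E_k\hat Q_k,M_k^--M_k\rangle .
$$

We bound the absolute value of the sum of each term over $\mathcal A$.

- By (9) and Lemma 5, the first term is $\lesssim\eta\|\hat W_k\|_F^2$. The variables $\|\hat W_k\|_F^2$ have conditional mean $\lesssim n\nu$ and size $\lesssim n\nu^2$. Lemma 6 and $T\ge\nu\ell$ bound their sum by $\lesssim Tn\nu$.
- By (9) and $\|\mathbb E_k\hat W_k\|_F\lesssim1$, the second terms sum to $\lesssim\eta(D+Tn\nu\ell)$.
- The third terms are martingale differences. Insert the predictable indicator of $\|M_k^--M_k\|_{M_k}\le1/2$, which equals one by (9). Lemma 6, with resets at restarts, bounds their sum by $\lesssim\sqrt{Tn\nu\ell}+\sqrt n\,\nu\ell$.

After multiplication by $\eta$, each of the three contributions is $\lesssim\kappa n$ by (6). This proves (8). ∎

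#### C.3 The effect of the bonuses

**Lemma 8.** *Every epoch has fewer than $6n\ell$ bonus steps. On the event of Lemma 7, at the start of each epoch and after each update,*

$$
\tilde s^\top\bar\Theta\tilde s\ge0.24\,\tilde s^\top B\tilde s-6n\ell\qquad\text{for all }s\in[0,1]^n.\tag{10}
$$

*Proof.* A bonus step adds $bb^\top$, where $b^\top Mb=1$ and $b^\top B^{-1}b>1$. It at least doubles $\det B$, and $\|b\|^2\le e^\ell$. After $J=\lceil6n\ell\rceil$ steps we would have

$$2^J\le\det B\le(n+1+Je^\ell)^{n+1}\le e^{4n\ell},$$

which is false.

At the start of an epoch, $I$ solves (2), with value $-(2n+1)/4$. If a term $\langle E,\cdot\rangle$ is added and $M'$ is the new minimizer, the minimum value increases by at least $\langle E,M'\rangle$.

By (8), the accepted rounds contribute at least $-n$ in total. A bonus step has $\|E\|_M^*=1/4$, so Lemma 5 gives $M'\preceq\frac32M$, and the step contributes at least $-3/8$. The minimum in (2) is therefore always at least

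$$-(2n+1)/4-n-\tfrac94n\ell\ge-3n\ell.$$

Take $U=(1-e^{-\ell})\tilde s\tilde s^\top+e^{-\ell}I\in\mathcal M$. Then $\ln\det U\ge-2n\ell$, so $\langle\Theta-B/4,U\rangle\ge-5n\ell$. By (7),

$$\langle\bar\Theta,U\rangle\ge0.24\langle B,U\rangle-5n\ell.$$

Lemma 3 gives $e^{-\ell}\operatorname{tr}\bar\Theta\le3\eta Te^{-\ell/2}\le1$. Substituting $U$ and dividing by $1-e^{-\ell}$ proves (10). ∎

#### C.4 Completing the proof

Work on the event of Lemma 7. By (7),

$$
|\tilde y^\top(\Theta-\bar\Theta)\tilde s|\le n\ell\qquad\text{for all }y,s\in\mathcal K.\tag{11}
$$

*Step 1: $\mathcal K$ stays nonempty and $V\le4n\ell$.* Initially $\mathcal K$ is the whole cube and $V=0$. Since $M_k^{-1}\preceq B$, accepting $k$ changes $V$ by at most $100n\ell\,\eta\|\hat W_k\|\le n\ell$. If $V$ reaches $3n\ell$, the epoch ends.

Before a bonus step, let $s$ attain $V<3n\ell$. Then $\tilde s^\top\bar\Theta\tilde s\le4n\ell$ by (11). Applying (10) after the step gives $\tilde s^\top B\tilde s<42n\ell$. So $s$ remains in $\mathcal K$. As $\mathcal K$ only shrinks, $V$ does not increase.

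Outside the event of Lemma 7, the algorithm may treat an empty $\mathcal K$ as a restart.

*Step 2: a certificate for all comparators.* At the end of an epoch, define the convex function

$$
F(s)=\max_{y\in\mathcal K}\tilde y^\top\bar\Theta\tilde s,\qquad s\in[0,1]^n .
$$

Let $s^\circ$ minimize $F$ over $\mathcal K$. By (11), $|F(s^\circ)-V|\le n\ell$, so $F(s^\circ)\le5n\ell$. By (10), $\tilde s^{\circ\top}B\tilde s^\circ<46n\ell$.

The ellipsoid constraint is thus inactive at $s^\circ$. By convexity, $s^\circ$ minimizes $F$ over the whole cube. Consequently $F\ge-6n\ell$ on the cube, by (10). If the epoch ends with a restart, then $F\ge V-n\ell\ge2n\ell$ on the cube.

*Step 3: the regret of an epoch.* Fix $S$ and let $\rho_t=\mathbb E[f_t(S_t)\mid M_t]-h_t(S)\le1$. Every $y\in\mathcal K$ satisfies the hypothesis of Lemma 3 for every $k\in\mathcal A$. Summing that lemma and maximizing over $y$ gives

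$$
\sum_{k\in\mathcal A}\rho_k\le-F(\chi_S)/\eta+1 .
$$

A round with $d_k\le\Delta$ fails to be accepted only if it is in the pool when the pool is emptied or the game ends. The pool holds at most $\Delta$ rounds. For $\kappa\le1/8$, an epoch therefore has at most $(6n\ell+1)\Delta\le n\ell/\eta-1$ such rounds.

Hence the sum of $\rho_k$ over the rounds of an epoch with $d_k\le\Delta$ is at most $0$ if the epoch ends with a restart. For the last epoch, it is at most $7n\ell/\eta$.

*Step 4: the total.* At most $D/\Delta$ rounds have $d_k>\Delta$. Thus

$$
\sum_{t=1}^T\rho_t\le\frac{7n\ell}\eta+\frac D\Delta=O(n\ell\Delta)=O\big(\ell\sqrt{nD}+n^{5/4}\ell^{9/4}\sqrt T\big).
$$

The failure event adds $O(1)$ in expectation. Choose $S$ to minimize $\sum_th_t(S)$. Undoing the rescaling multiplies the bound by $7L/\gamma^3$. Taking $\gamma=1$ proves Theorem 1, and taking $\gamma=\beta$ proves Theorem 2. ∎

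### D. Proof of Theorem 3

We use a hidden partition, as in Feige, Mirrokni and Vondrák (2011) and El Halabi and Jegelka (2020).

*Construction.* Put $N=n-1$. Let $G$ contain each element of $[N]$ independently with probability $p$. For a small constant $\delta>0$, define

$$
u(X)=\frac{|X\cap G|}{pN},\qquad w(X)=\frac{|X\cap([N]\setminus G)|}{(1-p)N},\qquad \varphi=\max\{u-w-\delta,0\}.
$$

For $b\in[a/(\alpha\beta),1]$, put $g_0=a/\alpha-\beta b\le0$ and $b'=b-g_0(1-p)/p\ge b$. Set

$$
\bar f=\frac a\alpha\big(u-(1-\alpha)\varphi\big)+bw,\qquad
\underline f=b\big(\beta u+(1-\beta)\varphi\big)+b'w+(1-b)\mathbf 1[n\in X].
$$

For $i\in G$, the marginals of $\bar f$ and $\underline f$, multiplied by $pN$, lie in $[a,a/\alpha]$ and $[\beta b,b]$ respectively. For $i\in[N]\setminus G$, the marginals multiplied by $(1-p)N$ lie in $[b,b/\alpha]$ and $[\beta b',b']$. Element $n$ has constant nonnegative marginals. So Assumption 2 holds.

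With $g_1=a(1-\alpha)/\alpha+b(1-\beta)>0$, the loss is

$$
f(X)=g_0\frac{|X\cap[N]|}{pN}-g_1\varphi(X)-(1-b)\mathbf 1[n\in X].\tag{12}
$$

*Parameters.*

- For bandit feedback, take $b=1$. Choose $p\in[1/2,1)$ so that $g_0/p\ge g_0-\min\{g_1,\varepsilon\}/2$.
- For split feedback, take $b=a/(\alpha\beta)$ and $p=\beta/(1+\beta)$. Then $g_0=0$, and $\bar f(X)=\beta b|X\cap[N]|/(pN)$ whenever $\varphi(X)=0$.

In both cases, a set with $\varphi=0$ produces feedback given by a formula that does not involve $G$. Its loss is at least

$$g_0/p-(1-b)\ge\frac1\gamma\Big(\frac a\alpha-\beta\Big)-\frac\varepsilon2.$$

*The minimizer.* Call $G$ *typical* if $u([N])$ and $w([N])$ are within $\delta/2$ of $1$. This has probability $1-o(1)$. For small $\delta$, it implies Assumption 1 with $L=6$.

The first two terms of (12) form a concave function of $(u,w)$ on a rectangle. For typical $G$, three corners have $\varphi=0$ and value at least $g_0-g_1/2$. The corner corresponding to $G$ has value $g_0-g_1+O(\delta)$.

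For small $\delta$, every minimizer therefore has $S^*\cap[N]=G$, and contains $n$ if $b<1$. It follows that $\bar f(S^*)=a+O(\delta)$ and $\underline f(S^*)=1+O(\delta)$.

*Hiding $G$.* Simulate the algorithm using the feedback formula for $\varphi=0$. Its choices are independent of $G$. By Hoeffding's inequality, each chosen set has $\varphi>0$ with probability at most $\exp(-2\delta^2p^2(1-p)^2N)$.

Take $c=\delta^2p^2(1-p)^2$. With probability $1-o(1)$, all $T\le e^{cn}$ choices have $\varphi=0$, and the real run agrees with the simulation. By averaging, the same holds conditionally on some typical $G$. Since $|f|\le6$, the theorem follows for large $n$. ∎

### E. Proof of Theorem 4

Put $\epsilon=1/(8\sqrt T)$ and $\delta=\alpha\beta\epsilon/8$. Let $U_t$ be independent and uniform on $[0,1]$. In environment $j\in\{0,1\}$, set $\bar f_t(S)=\delta\mathbf 1[2\in S]$ and

$$
\underline f_t(\{1\})=\mathbf 1[U_t\le\tfrac12],\qquad \underline f_t(\{1,2\})=\mathbf 1[U_t\le\tfrac12+j\epsilon],\qquad \underline f_t(\emptyset)=\underline f_t(\{2\})=0 .
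$$

The cost is modular. The reward is nondecreasing and supermodular.

Let $N$ count the plays of $\{1,2\}$. In environment $0$, the comparator $\{1\}$ gives expected regret at least $\delta\,\mathbb E_0N$. In environment $1$, the comparator $\{1,2\}$ gives at least $\epsilon(7T/8-\mathbb E_1N)$.

The Kullback–Leibler divergence of the transcript in environment $1$ from that in environment $0$ is at most $4T\epsilon^2=1/16$. Pinsker's inequality gives $\mathbb E_1N\le\mathbb E_0N+T/4$.

If $\mathbb E_0N\ge T/2$, the first regret is at least $\alpha\beta\sqrt T/128$. Otherwise the second is at least $\sqrt T/64$. Averaging over $(U_t)$ yields a fixed loss sequence with the claimed regret.

The delay bound combines standard arguments of Weinberger and Ordentlich (2002) and Hazan and Kale (2012). Give each element $i$ its own $K=\lfloor T/(nd)\rfloor$ blocks of $d$ consecutive rounds. In each such block, use the loss $\pm L\mathbf 1[i\in S]$ with a fresh uniform sign. Use zero loss in any remaining rounds.

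All decisions in a block precede its first feedback, so the player's expected loss is zero. The best set has expected loss $-\Omega(Lnd\sqrt K)=-\Omega(L\sqrt{ndT})$. ∎
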